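# The Arithmetic Cost of Robustness in Markov Decision Problems with Likelihood and Entropy Uncertainty

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic programming: Markov, finite state; robustness; algebraic complexity; programming: second-order cone.

## Abstract

The robust Bellman recursion of El Ghaoui and Nilim maximizes an expectation over a likelihood or entropy region with $n$ outcomes. Their bisection reaches accuracy $\epsilon$ in time $O(n\log(1/\epsilon))$. We ask how far the dependence on $\epsilon$ can be reduced in real arithmetic. For $n\ge50$ and $\epsilon$ below an absolute constant, every deterministic algorithm needs $\Omega(n\log\log(1/\epsilon))$ multiplications, divisions, square roots and comparisons. This holds even if linear operations and $n/50$ exact exponentials or logarithms are free. With linear operations free, we match the bound when $n\ge\log^3(1/\epsilon)$ and the reference probabilities are at least $\epsilon$.

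We also show that, for uniform reference distribution, radius $1/50$ and $\epsilon\le1/n$, the smallest second-order cone approximation of the entropy region has size $\Theta(n\log\log(1/\epsilon))$. For the scalar logarithm the size is $\Theta(\log\log(1/\epsilon))$, which answers a question of Fawzi, Saunderson and Parrilo.

## 1 Introduction

A Markov decision problem can be protected against estimation errors by replacing each expectation in the Bellman recursion with its worst case over a confidence region. El Ghaoui and Nilim (2002) call this maximization the *inner problem*. They favor likelihood and entropy regions over intervals and ellipsoids on statistical grounds, and argue that the choice leaves the complexity of the recursion essentially unchanged.

A nominal expectation over $n$ successors takes $O(n)$ operations. So does the exact inner problem for an unconstrained ellipsoid, which has a closed form, and for intervals, where it is a continuous knapsack problem (Balas and Zemel, 1980). For likelihood and entropy regions, bisection adds a factor $\log(1/\epsilon)$, with exponentials and logarithms charged at unit cost. Such factors persist in later work (Nilim and El Ghaoui, 2005; Iyengar, 2005; Ho et al., 2022). We know of no earlier superlinear lower bound.

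This paper shows that, in real arithmetic and in the range stated in section 2.2, the optimal factor is $\log\log(1/\epsilon)$. For a single exponential or logarithm, lower bounds of this order are classical (Borwein and Borwein, 1988). The difficulty is to prove that the price is paid $n$ times, although only one number is output. Similar statements can fail: the sum $\sum_j\log x_j$ needs just $n-1$ products and one logarithm.

The closest multivariate results are the degree bounds of Strassen (1973), Baur and Strassen (1983) and Ben-Or (1983), and the conic bound of Fawzi and Safey El Din (2018). These concern exact computation or representation. On the approximate side, Fawzi et al. (2019) represent the logarithm with $O(\sqrt{\log(1/\epsilon)})$ second-order cones, and ask for the optimal size and for lower bounds. Ye and Xie (2021) give further schemes and a lower bound for a restricted family.

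Our proof applies Bézout's inequality to optimality conditions, as Fawzi and Safey El Din do. It then counts dimensions of polynomial spaces, in the spirit of Smolensky (1997). Polynomials of degree $d$ have about $d^2$ degrees of freedom on a transcendental curve, but only $O(d)$ on a fixed algebraic one, a contrast familiar from Bombieri and Pila (1989). We show that this gap multiplies across coordinates and survives errors that are small only on average.

Section 2 states the results and the main tool. Sections 3 and 4 treat the likelihood and entropy models, and section 5 treats conic models. Section 6 gives the matching algorithm, and section 7 considers the full recursion. The main tool is proved in the appendices.

### Notation

Inequalities and functions of vectors are componentwise, and $\Delta$ is the probability simplex in $\mathbf R^n$. We write $[M]=\{0,\dots,M-1\}$, $L=\lceil\log_2(1/\epsilon)\rceil$ and $\Lambda=\log\log(1/\epsilon)$. Throughout, $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small absolute constant.

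## 2 Problem Setup

### 2.1 The inner problem and its cost

The robust recursion is
$$V_t(i)=\min_a\big(c_t(i,a)+\phi_{\mathcal P_i^a}(V_{t+1})\big),\qquad \phi_{\mathcal U}(v)=\sup_{p\in\mathcal U}p^Tv .$$
Solving the inner problem to accuracy $\epsilon$ means returning a number within $\epsilon$ of $\phi_{\mathcal U}(v)$, where $v\in[0,1]^n$. No maximizer is required. The *likelihood* and *entropy* regions are, respectively,
$$\Big\{p\in\Delta:\sum_jf_j\log p_j\ge\beta\Big\},\qquad \Big\{p\in\Delta:\sum_jp_j\log\frac{p_j}{q_j}\le\beta\Big\}.$$
The reference distributions $f,q\in\Delta$ are positive. We take $\beta<\beta_{\max}:=\sum_jf_j\log f_j$ in the first case and $\beta>0$ in the second.

An *algorithm* is a deterministic computation tree over the reals, which may depend arbitrarily on the dimensions and on $\epsilon$. Affine combinations with constant real coefficients are free. A multiplication, division, square root or three-way sign test costs one unit. The *cost* is the largest total along a path. Where stated, we also allow a limited number of free *calls* to exact $\exp$ and $\log$.

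A *conic representation of size $s$* expresses a set as an affine image of an affine section of a product of half-lines and second-order cones, of total dimension $s$. Free auxiliary variables can be eliminated whenever the set contains no line. A *conic $\epsilon$-model* of $\mathcal U$ is a set $\mathcal Q\subseteq\Delta$ with such a representation and with $|\phi_{\mathcal Q}-\phi_{\mathcal U}|\le\epsilon$ on $[0,1]^n$.

### 2.2 Main results

All implied constants in the following theorems are absolute.

**Theorem 1** *Let $n\ge50$ and $T\ge1$. An algorithm that solves $T$ inner problems to accuracy $\epsilon$, using at most $Tn/50$ calls, has cost $\Omega(Tn\Lambda)$ in each of these settings:*

*(a) the likelihood model with inputs $(f,\beta,v)$, even under the promise $f\ge2/(5n)$;*

*(b) the entropy model with input $v$, where $q$ is uniform and $\beta=1/50$.*

**Theorem 2** *Suppose all reference probabilities are at least $\epsilon$. In both models, the inner problem can be solved to accuracy $\epsilon$ at cost $O(n\Lambda+L^3)$, without calls. If linear operations are also counted, the total is $O(n\Lambda^2+L^3)$.*

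On such inputs, the optimal cost is therefore $\Theta(n\log\log(1/\epsilon))$ whenever $\exp(-n^{1/3})\le\epsilon\le1/(3n)$.

**Theorem 3** *(a) Every entropy region with $q\ge\epsilon$ has a conic $\epsilon$-model of size $O(n\Lambda)$. If $n\ge50$, $q$ is uniform and $\beta=1/50$, every conic $\epsilon$-model has size $\Omega(n\Lambda)$.*

*(b) Among functions within $\epsilon$ of $\log$ on $[1/e,e]$, the least size of a conic representation of the hypograph is $\Theta(\Lambda)$.*

Part (b) answers question (36) of Fawzi et al. (2019), up to constant factors.

### 2.3 A direct-sum inequality

A *system of size $N$ with $r$ exponentials* is a set $Z\subseteq\mathbf R^N$ defined by finitely many polynomial equations of degree at most two, together with $r$ equations $\alpha_i(z)=\exp\alpha_i'(z)$, where $\alpha_i,\alpha_i'$ are affine. An inequality can be imposed by adding a squared slack variable.

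All our lower bounds follow from the next result, which is proved in Appendix A. It says that a system is large if many of its points have approximate normals tied to them, coordinate by coordinate, through the exponential.

**Proposition 4** *There are an absolute constant $C_0$ and an integer $M=M(\epsilon)$ with the following property. Put $\xi_i=i/(10M)$. Let $(a_i,g_i)=(\xi_i,e^{\xi_i})$ for all $i\in[M]$, or $(a_i,g_i)=(e^{\xi_i},\xi_i)$ for all $i\in[M]$.*

*Let $Z$ be a system of size $N$ with $r$ exponentials. Let $x_1,\dots,x_k$ be affine functions on $\mathbf R^N$, and let $\mathcal H$ be a $\nu$-dimensional affine space of affine functions, where $\nu+r\le k/4$. Suppose that for each $b$ in a nonempty set $B\subseteq[M]^k$ there are $z^b\in Z$ and $h^b\in\mathcal H$ such that*

*(i) $x_j(z^b)=a_{b_j}$ for all $j$;*

*(ii) the function $\ell^b=\sum_{j\le k}g_{b_j}x_j+h^b$ satisfies $\ell^b(z)\le\ell^b(z^b)+100k\epsilon$ for all $z\in Z$.*

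*Then*
$$N\log3+\log\frac{M^k}{|B|}\ \ge\ k\Big(\frac{\Lambda}{20}-C_0\Big).\tag{1}$$

Algorithms give rise to systems as follows. Suppose the inputs are affine functions on a system of size $N_0$ without exponentials. An algorithm of cost $s$ with at most $r$ calls has at most $3^s$ paths. Along a fixed path, encode each operation with new variables $w,w'$:

- a product $uu'$ by $w=uu'$;
- a quotient $u/u'$ by $u'w'=1$ and $w=uw'$;
- a root $\sqrt u$ by $w^2=u$ and $w=w'^2$;
- a test outcome $\pm u>0$ by $\pm u=w^2$ and $ww'=1$, and the outcome $u=0$ by that equation;
- a call by $w=e^u$ or $u=e^w$.

The resulting *path system* has size at most $N_0+2s+r$ and at most $r$ exponentials. Its points correspond to exactly the inputs that follow the path, and the outputs are affine functions on it.

### 2.4 Test vectors

Let $n\ge50$ and $\kappa=\lfloor n/3\rfloor\ge n/4$. For $y\in n\Delta$, put $H(y)=\frac1n\sum_jy_j\log y_j$.

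Given $b\in[M]^\kappa$, set $y_j=e^{\xi_{b_j}}$ for $j\le\kappa$. Write the mean of these entries as $1+a$, so that $0\le a<0.11$. Give the next $\kappa$ entries the value $1-a/2+\theta$, the following $\kappa$ entries the value $1-a/2-\theta$, and any remaining entries the value $1$. For $0\le\theta\le1/2$, we have $y\in n\Delta$ and $2/5\le y\le3/2$.

Now $H(y)$ is the mean of $\chi(y_j)$, where $\chi(t)=t\log t-t+1\in[0,(t-1)^2]$. At $\theta=0$ it is below $0.11^2<1/50$. At $\theta=1/2$ it is at least $\chi(1/2)/4>1/50$. Choose $\theta$ with $H(y)=1/50$, and call the resulting vector $y^b$. Nonnegativity of relative entropy gives
$$\frac1n\sum_jy_j\log y_j^b\le H(y)\quad\text{for all }y\in n\Delta,\quad\text{with equality at }y=y^b.\tag{2}$$

## 3 Likelihood Models

### 3.1 The lower bound

We prove Theorem 1(a), starting with one instance. Restrict the inputs to
$$f=y/n,\qquad v=\mathbf 1-y^2/4,\qquad \beta\le-\log n-1/50,$$
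where $y\in n\Delta$ and $2/5\le y\le3/2$. These inputs are legal because $\beta_{\max}\ge-\log n$. They are described by a system of size $3n+2$.

Let $A^b\in[1,5/2]$ be the mean of the entries of $1/y^b$. The test input indexed by $b$ has $y=y^b$ and
$$\beta^b=-\log n-\log A^b-1/50.$$

For any input in the family and any feasible $p$, Jensen's inequality gives
$$4(1-p^Tv)=\sum_jf_j\,(np_jy_j)\ge\exp\big(\log n+\beta+H(y)\big).$$
At the test input, $p_j=1/(nA^by_j^b)$ is feasible and makes both sides equal to $1/A^b$. Multiply by $A^b$, then use $e^t\ge1+t$ and (2). This yields
$$4A^b(1-\phi)\ \ge\ 1+\beta-\beta^b+\frac1n\sum_j(y_j-y_j^b)\log y_j^b,\tag{3}$$
with equality at the test input.

Let $t$ be the output of the algorithm, and define
$$\ell^b=\sum_{j\le n}y_j\log y_j^b+n\beta+4nA^bt .$$
By (3) and $|t-\phi|\le\epsilon$, this function never exceeds its value at the test input by more than $8nA^b\epsilon\le80\kappa\epsilon$. It has the form required in Proposition 4, with $x_j=y_j$ for $j\le\kappa$ and $(a_i,g_i)=(e^{\xi_i},\xi_i)$. The remaining terms depend on $b$ through only three coefficients, namely $A^b$ and the logarithms of the two repeated entries of $y^b$.

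For $T$ instances, concatenate the indices and add the functions $\ell^b$. Then $k=T\kappa$, $\nu\le3T$, and
$$\nu+r\le T(3+n/50)\le T(n-2)/12\le k/4 .$$
Some path is followed by at least $3^{-s}M^k$ test inputs. Let $B$ index them. The path system has size at most $2s+4Tn$, so (1) gives
$$(3s+4Tn)\log3\ge T\kappa\,(\Lambda/20-C_0).\tag{4}$$
For $\epsilon_0$ small enough, it follows that $s=\Omega(Tn\Lambda)$. ∎

### 3.2 The dual problem

For the upper bound, put $v_{\max}=\max_jv_j$, $w=v_{\max}\mathbf 1-v$ and $\rho=\beta_{\max}-\beta>0$. Minimize the dual function (8) of El Ghaoui and Nilim (2002) over the multiplier of the likelihood constraint. The result is $\phi=\inf_{\lambda>0}\psi(\lambda)$, where
$$\psi(\lambda)=v_{\max}+\lambda-\exp\Big(-\rho+\sum_jf_j\log(\lambda+w_j)\Big)\tag{5}$$
is convex.

Restricting $\lambda$ to $I=[\epsilon^2,1/\epsilon]$ changes the infimum by at most $\epsilon$. For $\lambda<\epsilon^2$, monotonicity of the exponential term gives $\psi(\lambda)\ge\psi(\epsilon^2)-\epsilon^2$.

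For the other end, note that the harmonic mean of $\lambda+w$ under $f$ is at least its arithmetic mean minus $\operatorname{Var}_f(w)/\lambda$. The geometric mean lies between the two. Hence $\psi$ exceeds the increasing function $v_{\max}+\lambda-e^{-\rho}(\lambda+f^Tw)$ by an amount in $[0,1/\lambda]$. It follows that $\psi(\lambda)\ge\psi(1/\epsilon)-\epsilon$ for $\lambda>1/\epsilon$.

Differentiating (5) also shows that $|\psi'|=O(\epsilon^{-2})$ on $I$.

## 4 Entropy Models

### 4.1 The lower bound

We prove Theorem 1(b). Here $\mathcal U=\{p\in\Delta:H(np)\le1/50\}$, and the inputs $v\in[0,1]^n$ form a system of size $2n$. Put
$$p^b=y^b/n\in\mathcal U,\qquad v^b=(\mathbf 1+\log y^b)/2\in[0,1]^n .$$
We have $\phi(v)\ge v^Tp^b$ for every $v$. By (2), equality holds at $v^b$. If $t$ is the output, the function
$$\ell^b=\sum_{j\le n}y_j^b(2v_j-1)-2nt=2n(v^Tp^b-t)-n$$
therefore exceeds its value at the test input $v^b$ by at most $4n\epsilon\le16\kappa\epsilon$.

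Take $x_j=2v_j-1$ for $j\le\kappa$ and $(a_i,g_i)=(\xi_i,e^{\xi_i})$. The remaining terms depend on $b$ through two coefficients. Adding over $T$ instances and choosing a path as in section 3.1 gives (4) again. ∎

### 4.2 The dual problem

Assume $q\ge\epsilon$. If $\beta\ge L$, the region is all of $\Delta$ and $\phi=v_{\max}$. Otherwise we use formula (13) of El Ghaoui and Nilim (2002): $\phi=\inf_{\lambda>0}\psi(\lambda)$, where
$$\psi(\lambda)=v_{\max}+\beta\lambda+\lambda\log\sum_jq_je^{-w_j/\lambda}\tag{6}$$
is convex. The sum lies in $[\epsilon,1]$, so $|\psi(\lambda)-v_{\max}|\le L\epsilon^2$ for $\lambda\le\epsilon^2$. Jensen's inequality and Hoeffding's lemma give
$$0\le\psi(\lambda)-q^Tv-\beta\lambda\le1/(8\lambda).$$
Thus restricting $\lambda$ to $I$ again changes the infimum by at most $\epsilon$. The derivative $\psi'$ equals $\beta$ minus a relative entropy with respect to $q$, so $|\psi'|\le L$.

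## 5 Conic Models

### 5.1 Lower bounds

Membership in a second-order cone can be written with two squared slacks. A conic representation of size $s$ therefore gives a system of size at most $3s$.

Let $\mathcal Q$ be a conic $\epsilon$-model of the region $\mathcal U$ of section 4.1. By separation, each point of $\mathcal U$ is within $\ell_1$-distance $2\epsilon$ of the closure of $\mathcal Q$. Let $\mathcal Q'$ be the sum of $\mathcal Q$ and the $\ell_1$-ball of radius $3\epsilon$. It contains $\mathcal U$. Writing the added vector as $u^2-u'^2$ with $\|u\|^2+\|u'\|^2=3\epsilon$ describes $\mathcal Q'$ by a system of size at most $3s+3n$.

Since $\log y^b=2v^b-\mathbf 1\in[-1,1]^n$, the function $\ell^b=\sum_jnp_j\log y_j^b$ on $\mathcal Q'$ exceeds its value at $p^b$ by at most $5n\epsilon\le20\kappa\epsilon$. Apply Proposition 4 with $x_j=np_j$, $k=\kappa$, $\nu\le2$ and $B=[M]^\kappa$. This gives $s=\Omega(n\Lambda)$.

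For Theorem 3(b), shift the approximating function upward by $\epsilon$. Its hypograph then contains each point $(x,t)=(e^{\xi_i},\xi_i)$ and satisfies $t\le\log x+2\epsilon$. On this set, $e^{\xi_i}t-x$ exceeds its value at that point by at most $3\epsilon$. Proposition 4 with $k=1$, $x_1=t$, $h^b=-x$ and $\nu=r=0$ gives $s=\Omega(\Lambda)$.

### 5.2 Matching representations

We use the arithmetic-geometric mean. Fawzi et al. (2019) attribute its use in conic approximation to unpublished work of Glineur.

For $0<u\le1$, set $A_0=1$, $G_0=u$, $A_{i+1}=(A_i+G_i)/2$ and $G_{i+1}=\sqrt{A_iG_i}$. The common limit $G_\infty\in[G_i,A_i]$ satisfies
$$\frac{\pi}{2G_\infty}=\log\frac4u+O\Big(u^2\log\frac4u\Big)$$
(Borwein and Borwein, 1987, chapter 7). The ratios $R_i=G_i/A_i$ obey $R_{i+1}\ge\sqrt{R_i}$ and $1-R_{i+1}\le(1-R_i)^2$. Hence some $i=O(\log L)$ gives $1-R_i\le\epsilon^4$ for all $u\ge\epsilon^4$. With $u=\epsilon^3x$, the function
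$$g(x)=\log(4/\epsilon^3)-\pi/(2G_i)$$
is then within $\epsilon^2$ of $\log x$ on $[\epsilon,1/\epsilon]$.

Both means are increasing in their arguments, so each root may be relaxed to $G_{j+1}^2\le A_jG_j$ with nonnegative variables. One further cone expresses $(\log(4/\epsilon^3)-t)G_i\ge\pi/2$. The hypograph of $g$ thus has size $O(\Lambda)$, which completes part (b).

For part (a), homogenize this representation and set
$$\mathcal Q=\Big\{p\in\Delta:\ p\ge\epsilon q,\ \ -\sum_jp_j\,g(q_j/p_j)\le\beta+\epsilon^2\Big\}.$$
This set has size $O(n\Lambda)$, and each ratio $q_j/p_j$ lies in $[\epsilon,1/\epsilon]$. It contains $(1-\epsilon)\mathcal U+\epsilon q$, so $\phi_{\mathcal Q}\ge\phi_{\mathcal U}-\epsilon$.

It is also contained in the entropy region of radius $\beta+2\epsilon^2$. The optimal value is concave in the radius, so the increase from $\beta$ to $\beta+2\epsilon^2$ is at most the increase from $0$ to $2\epsilon^2$. By Pinsker's inequality, that is at most $\epsilon$. This proves Theorem 3. ∎

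## 6 Algorithm Summary

We prove Theorem 2. It suffices to obtain error $O(\epsilon)$ and then rescale $\epsilon$. As in multipole methods (Greengard and Rokhlin, 1987), the data are compressed into local moments before the search begins.

1. Form $w=v_{\max}\mathbf 1-v$, and round entries below $\epsilon$ to zero. This changes $\phi$ by at most $\epsilon$. Record the total weight of the zero entries.
2. By binary search, assign every other entry to a bucket $(2^{-i-1},2^{-i}]$, where $0\le i\le L$.
3. For each bucket, with midpoint $c$, compute $\sum_j\omega_j(w_j-c)^l$ for $0\le l<K:=10L$. The sum runs over the bucket, and $\omega$ is $f$ or $q$. In the likelihood model, repeat steps 2 and 3 with the points $f_j$ in place of $w_j$, in order to evaluate $\beta_{\max}$.
4. Minimize (5) or (6) over $I$ by ternary search, evaluating it from the moments.

**Cost of compression.** Steps 1 and 2 cost $O(n\log L)$. Split the buckets into at most $n/K+L+1$ blocks of at most $K$ points. The moments of a block are the first $K$ coefficients of the power series
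$$\sum_j\frac{\omega_j}{1-(w_j-c)X}.$$
Add these fractions along a balanced binary tree, then divide modulo $X^K$. With linear operations free, polynomial multiplication and truncated division cost $O(D)$ in degree $D$. With all operations counted, they take $O(D\log D)$ (Bürgisser et al., 1997, chapter 2). Step 3 therefore costs $O((n+L^2)\log L)$, with one more factor $\log L$ if all operations are counted.

**Evaluation.** The points of a bucket lie within $c/3$ of $c$. On the complex disc of radius $2c/3$ about $c$, the functions $e^{-z/\lambda}$, $\log(\lambda+z)$ and $\log z$ are analytic with modulus $O(L)$, for every $\lambda\in I$. By Cauchy's estimate, their Taylor terms of order $l$ are $O(L2^{-l})$ on the bucket. The moments thus determine $\beta_{\max}$ and the sums in (5) and (6) to within $O(L\epsilon^{10})$.

The Taylor coefficients for one bucket require $O(L)$ operations and one scalar exponential or logarithm. For these we use
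$$e^x\approx(1+2^{-J}x)^{2^J},\qquad \log x\approx2^J(x^{2^{-J}}-1),\qquad J=20L.$$
Each takes $O(L)$ operations. The first has relative error $O(\epsilon^{10})$ for $|x|\le\epsilon^{-2}$. The second has absolute error $O(\epsilon^{10})$ on $[\epsilon^2,\epsilon^{-2}]$. If the exponent in (5) is below $-10L$, we replace that exponential by zero.

The exponential term in (5) is at most $1+1/\epsilon$, and the sum in (6) is at least $\epsilon$. Hence $O(L^2)$ operations evaluate $\psi$ to within $\epsilon^2$.

**Search.** At each step, evaluate $\psi$ at the two trisection points, and discard the outer third next to the larger computed value. By convexity, this raises the minimum over the interval by at most $2\epsilon^2$. After $O(L)$ steps the interval has length at most $\epsilon^4$. The derivative bounds in sections 3.2 and 4.2 then give total error $O(\epsilon)$. The search takes $O(L^3)$ operations. ∎

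## 7 Examples: The Full Recursion

### 7.1 A sparse chain

Consider a chain with one action. State $0$ moves to states $1,\dots,n$ according to an uncertain row in the region of section 4.1. Each of those states moves surely to an absorbing state. The costs $c_t(j)\in[0,1]$ are inputs for $1\le j\le n$, and all other costs vanish.

Then $V_{t-1}(0)=\phi(c_t)$ for $t=1,\dots,T$. The nominal value function takes $O(Tn)$ operations. Under the assumptions of Theorem 1, computing the robust value function to accuracy $\epsilon$ costs $\Omega(Tn\Lambda)$. Neither preprocessing the region nor sharing work between stages removes the factor.

### 7.2 Many rows with a common value vector

The bound does not multiply across rows that share the same $v$. Let $\epsilon=n^{-C}$ for a fixed $C\ge1$, and let the reference probabilities be at least $\epsilon$. In the likelihood model, suppose each $\beta_{\max}$ has been computed beforehand.

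Run the algorithm with $O(\sqrt n\,L)$ buckets of half-width at most $c/\sqrt n$. The Taylor terms now decay by a factor $O(n^{-1/2})$, so $O(C)$ moments suffice. Assigning the entries to buckets takes $O(n\log n)$ operations, once for all rows. Each row then takes $O_C(n+\sqrt n\,L^3)=O_C(n)$ operations. At this accuracy, a robust step with at least $\log n$ dense rows has the same order of complexity as a nominal one.

## 8 Concluding remarks

In real arithmetic, likelihood and entropy regions are strictly more expensive than intervals and unconstrained ellipsoids. In the range of section 2.2, the factor is exactly of order $\log\log(1/\epsilon)$. The result is asymptotic, and we have not optimized the constants.

Theorem 1 concerns deterministic algorithms that are correct on all admissible real inputs, and its likelihood part needs $f$ to be an input. It does not settle the complexity when arbitrarily many exponentials and logarithms are available at unit cost. That would need a different method, since a system of size $O(n)$ with $n$ exponentials describes the positive part of either region exactly.

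## A Proof of Proposition 4

We use two published facts about complex affine varieties.

- **Bézout's inequality** (Heintz, 1983). The degrees of the irreducible components of the zero set of $N$ polynomials of degree at most $3$ sum to at most $3^N$.
- **The Hilbert function bound** (Chardin, 1989). On an irreducible variety $W$ of dimension $m$, the polynomials of degree at most $D$ span a space of functions of dimension at most $\deg(W)\binom{D+m}{m}$.

We also need the following lemma, proved in Appendix B.

**Lemma 5** *There is an absolute constant $C_1$ with the following property. Let $d\ge2$, $M=d^2$ and $\eta=\exp(-C_1d^5)$. There are bivariate polynomials $F_l$, $l\in[M]$, of degree at most $2d$, such that every point $P$ within sup-distance $\eta$ of $(a_i,g_i)$ satisfies*
$$F_i(P)\ne0,\qquad\sum_lF_l(P)^2\le2F_i(P)^2 .$$

Let $d$ be the largest integer for which $\eta^2\ge2000\epsilon$, and set $M=d^2$. Then $\log d\ge\Lambda/5-O(1)$. Put $\delta=100\epsilon$.

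**Step 1: nearby nondegenerate critical points.** Let $S(z)$ be the sum of the squared residuals of the equations defining $Z$. Choose $\tau>0$ with $\tau\|z^b\|^2\le k\delta$ for all $b\in B$. For $K>0$ and $c\in\mathbf R^N$, define
$$\Psi_b(z)=KS(z)+\tau\|z\|^2+\tfrac12\sum_{j\le k}(x_j(z)-a_{b_j})^2-\ell^b(z)+\ell^b(z^b)-c^Tz .$$
This function is smooth and coercive. Its minimum is at most $\Psi_b(z^b)\le k\delta-c^Tz^b$. For $\|c\|\le1$, the minimizers therefore lie in a bounded set independent of $K$, and $KS$ is uniformly bounded at them.

As $K\to\infty$ and $c\to0$, every limit point of minimizers lies in $Z$. By (ii), it satisfies $\frac12\sum_j(x_j-a_{b_j})^2\le2k\delta$. Since $B$ is finite, we can fix $K$ so that, for all sufficiently small $c$, every minimizer $\hat z^b$ satisfies
$$\sum_{j\le k}(x_j(\hat z^b)-a_{b_j})^2<5k\delta\le k\eta^2/4 .\tag{7}$$
By Sard's theorem, we can choose such a $c$ that is a regular value of each map $z\mapsto\nabla(\Psi_b(z)+c^Tz)$. These maps do not depend on $c$. Fix a minimizer $\hat z^b$ for each $b$. The Hessian of $\Psi_b$ there is nonsingular.

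**Step 2: the critical points lie on a small variety.** The equation $\nabla\Psi_b=0$ reads
$$K\nabla S(z)+2\tau z+\sum_{j\le k}(x_j(z)-u_j)\nabla x_j-\nabla h-c=0,\tag{8}$$
where $u_j=a_{b_j}+g_{b_j}$ and $h=h^b$. Parametrize $\mathcal H$ affinely by $\sigma\in\mathbf R^\nu$. In $\nabla S$, replace each $\exp\alpha_i'(z)$ by a new unknown $E_i$.

Then (8) consists of $N$ polynomial equations of degree at most three, independent of $b$, in the unknowns
$$(z,u,\sigma,E)\in\mathbf C^{N+m},\qquad m=k+\nu+r.$$
Each $b$ gives a solution $\zeta^b$. By the chain rule, the Hessian of $\Psi_b$ at $\hat z^b$ is the Jacobian of these equations at $\zeta^b$ times an $(N+m)\times N$ matrix. The Jacobian therefore has rank $N$, and $\zeta^b$ lies on a component of dimension exactly $m$.

Apply the two cited facts and use $k\le m\le5k/4$. The polynomials of degree at most $2dk$, restricted to the points $\zeta^b$, span a space of dimension at most
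$$3^N\binom{2dk+m}{m}\le3^N\big(e(2d+1)\big)^m\le3^N(9d)^{5k/4}.\tag{9}$$

**Step 3: many polynomials remain independent.** Let $P_j=(x_j(z),\,u_j-x_j(z))$, an affine function of the unknowns. Each coordinate of $P_j(\zeta^b)$ differs from that of $(a_{b_j},g_{b_j})$ by $|x_j(\hat z^b)-a_{b_j}|$. By (7), this difference is at most $\eta$ for at least $3k/4$ indices $j$.

At least $2^{-k}|B|$ elements of $B$ share the same set $J$ of such indices. Among them, keep one element for each restriction to $J$ that occurs. This leaves a set $B'$ with
$$|B'|\ge2^{-k}M^{-k/4}|B|.$$
Define a square matrix indexed by $B'$:
$$Y_{b,b'}=\prod_{j\in J}\frac{F_{b'_j}(P_j(\zeta^b))}{F_{b_j}(P_j(\zeta^b))}.$$
Up to row scaling, its columns are evaluations of polynomials of degree at most $2dk$. Hence (9) bounds its rank.

Its diagonal entries equal $1$. By Lemma 5, the squares in each row sum to at most $2^k$, even if $b'$ ranges over all of $[M]^J$. We now use the standard inequality $(\operatorname{tr}Y)^2\le\operatorname{rank}(Y)\|Y\|_F^2$, which follows from Cauchy–Schwarz on the singular values (compare Alon, 2009). It gives
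$$\operatorname{rank}Y\ge2^{-k}|B'|\ge\frac{|B|}{M^k}\,4^{-k}d^{3k/2}.$$
Comparing with (9), and using $4\cdot9^{5/4}<64$, we obtain
$$3^N\,\frac{M^k}{|B|}\ge\Big(\frac{d^{1/4}}{64}\Big)^k .$$
Taking logarithms proves (1). ∎

## B Proof of Lemma 5

By symmetry, take $(a_i,g_i)=(\xi_i,e^{\xi_i})$. Evaluate the $M$ monomials $X^\alpha Y^\gamma$, with $0\le\alpha,\gamma<d$, at these $M$ points. The resulting matrix has entries
$$(10M)^{-\alpha}\,i^\alpha z_\gamma^{\,i},\qquad z_\gamma=e^{\gamma/(10M)} .$$
The confluent Vandermonde formula gives
$$\big|\det(i^\alpha z_\gamma^{\,i})\big|=\prod_{\alpha,\gamma}\big(\alpha!\,z_\gamma^\alpha\big)\prod_{\gamma<\gamma'}(z_{\gamma'}-z_\gamma)^{d^2}.$$
The first product is at least $1$, and each difference is at least $1/(10M)$. Including the column scalings, the evaluation matrix has determinant of modulus at least $(10M)^{-M(M-1)/2}$. Its entries are at most $e^{d/10}$.

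By Cramer's rule, there are polynomials $F_l$ in the span of these monomials with $F_l(a_i,g_i)=\mathbf 1_{l=i}$ and with coefficients bounded by $\exp(O(d^5))$. Their gradients on $[-3,3]^2$ obey a bound of the same form. For $C_1$ large enough, every $P$ within $\eta$ of $(a_i,g_i)$ therefore satisfies
$$\sum_l|F_l(P)-\mathbf 1_{l=i}|\le1/2 .$$
Thus $F_i(P)\ge1/2\ge\sum_{l\ne i}|F_l(P)|$, which implies both claims. ∎
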